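# Exact Regret Analysis of Sleeping Competing Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Sleeping Competing Bandits, a platform learns stable matchings while the available players and arms, the arms' rankings, and the capacities change arbitrarily. For $N$ players, $K$ arms, and minimum reward gap $\Delta$, Uba and Yamaguchi bounded the player-pessimal regret by $O(NK\log T_i/\Delta^2)$ and the player-optimal regret by $O(NK^2\log T_i/\Delta^2)$, assuming that the numbers of rounds $T_i$ of all players are comparable. We determine both regrets, including the leading constant. We propose an algorithm with player-optimal regret at most $NK(16\log T_i+291)/\Delta^2$, with no assumption on $N$, $K$, or the $T_i$. For every mean matrix $\mu$, its regret is also at most $(C_i(\mu)+o(1))\log T_i$ for an explicit constant $C_i(\mu)$, uniformly over all availability schedules. Conversely, there is one schedule on which no consistent policy improves $C_i(\mu)$ for any $\mu$ or any player, even against the player-pessimal benchmark. Over instances with gap $\Delta$, the optimal coefficient of $\log T_i$ is $(1+O(\Delta))(N-1)(K-1)/(2\Delta^2)$ for all $N,K\ge2$.

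## 1 Introduction

In the stochastic Multi-Armed Bandit (MAB) problem, a learner repeatedly chooses among arms with unknown mean rewards. The cost of learning is known precisely. Lai and Robbins [14] showed that the best regret of a consistent policy is asymptotically $\log T$ times a constant determined by Kullback–Leibler (KL) divergences.

Stable matching [6] describes two-sided markets in which both sides have preferences. When the preferences are known, the Gale–Shapley (GS) algorithm computes the stable matching that is best for the proposing side. *Competing Bandits* [17] asks for such a matching when the players must learn their preferences from rewards. Each player's regret is measured against either the player-optimal or the player-pessimal stable matching, and the former is the harder benchmark.

Uba and Yamaguchi [20] introduced *Sleeping Competing Bandits*, in which the market changes arbitrarily between rounds. Assuming $T_i\approx T_j$ and $K=O(\log T_i)$, they proved an $O(NK\log T_i/\Delta^2)$ bound on the player-pessimal regret and an $\Omega(N(K-N+1)\log T_i/\Delta^2)$ lower bound. For the player-optimal regret they obtained $O(NK^2\log T_i/\Delta^2)$ and left the correct order open. When $K=N$, this upper bound exceeds their lower bound by a factor of $N^2$.

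Our aim is to close these gaps and to obtain a Lai–Robbins theorem for the model.

### 1.1 Main Contributions

- **The Regret Constant.** We define an explicit constant $C_i(\mu)$ (Definition 3). It combines the cost of player $p_i$'s own exploration with the cost that the other players' exploration imposes on $p_i$.

- **Regret Lower Bounds.** There is a single schedule on which every consistent policy satisfies $\limsup \underline R_i(T_i)/\log T_i\ge C_i(\mu)$ for all $\mu$ and $i$ (Theorem 1). For all $N,K\ge 2$, a periodic schedule forces the coefficient $(1-3\Delta)(N-1)(K-1)/(2\Delta^2)$ (Theorem 2). Policies that always output a GS matching, such as AC-UCB [20], can be worse than $C_i(\mu)$ by a factor of $\Omega(N/\Delta)$ (Proposition 1).

- **Regret Upper Bounds.** We propose a polynomial-time algorithm with player-optimal regret $\overline R_i(T_i)\le NK(16\log T_i+291)/\Delta^2$ (Theorem 3). This removes a factor of $K$ and both assumptions of [20]. The same algorithm achieves $\overline R_i(T_i)\le C_i(\mu)\log T_i+O((\log T_i)^{2/3})$ (Theorem 4). Thus, in the worst case over schedules, the two benchmarks have the same leading constant, and one policy attains it for all players at once.

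## 2 Related Work

### 2.1 Single Player Multi-Armed Bandit

Kleinberg, Niculescu-Mizil, and Sharma [11] studied sleeping bandits with one player and determined the stochastic regret up to constant factors. Presenting two arms at a time to obtain a lower bound goes back to their work.

Our exploration probabilities adapt the Minimum Empirical Divergence rule of Honda and Takemura [9] and the related Maillard sampling [3, 18]. Lemma 5 follows the usual analysis of such rules, which bounds the expected inverse sampling probability. We use them because they do not refer to a clock, which suits players with very different horizons.

### 2.2 Multi-Player Bandits

Wang et al. [21] attain the optimal constant for multi-player bandits by playing the empirically best allocation with constant probability and exploring one arm at a time. Regularly playing the empirical leader is also central in unimodal bandits [4], and Gauthier et al. [7] explore rankings by exchanging two entries of the leader. We borrow these devices. Those works optimize a total reward, so they do not need to decide which player bears the cost of exploration.

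### 2.3 Competing Bandits

For a fixed market, Sankararaman et al. [19] proved a lower bound in which one player pays for the exploration of the others. The lower bound of [20] and ours both use this mechanism. Kong and Li [12] obtained player-optimal regret $O(K\log T/\Delta^2)$, with later refinements in [13, 22]. Basu [2] gave an instance-dependent lower bound for a binary notion of stable regret.

Xu et al. [23] determined exact regret coefficients for fixed Gaussian markets in which the arms share one ranking and the players have distinct favorite arms. In that setting, the players' coefficients trade off along a Pareto frontier. Lin et al. [16] allow arm features to vary and obtain $O(\log^2T)$ regret for stochastic contexts, using a relaxed benchmark for adversarial ones. To our knowledge, the bounds of [20] are the best known for the sleeping model.

On the matching side, Lemma 2 adapts the stable improvement cycles of Erdil and Ergin [5]. It is well known that unstable trades can make players better off than in the player-optimal stable matching [1, 10]. We use such trades to pay for exploration.

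## 3 Model and Proposed Method

### 3.1 Basic Notation and Definitions

We use the model of [20], with players $\mathcal P=\{p_1,\dots,p_N\}$ and arms $\mathcal A=\{a_1,\dots,a_K\}$. We do not require $N\le K$.

A *schedule* specifies, for each round $t$, the available players $\mathcal P_t$ and arms $\mathcal A_t$. It also gives each $a_k\in\mathcal A_t$ a strict ranking of $\mathcal P_t$ and a capacity $c_k(t)\ge1$. The schedule is an arbitrary fixed sequence, revealed one round at a time.

In round $t$, the platform chooses a matching $m_t$ that respects the capacities. We write $m_t(i)=k$ if $p_i$ receives $a_k$, and $m_t(i)=0$ if $p_i$ is unmatched. Each matched pair $(p_i,a_k)$ produces an independent Bernoulli reward with unknown mean $\mu_{i,k}\in(0,1)$, which the platform observes. We put $\mu_{i,0}=0$. Players prefer larger means.

To describe who may appear together, we fix an *availability family* $\mathcal F$. This is a collection of pairs $(P,A)$ with $P\subseteq\mathcal P$ and $A\subseteq\mathcal A$, closed under taking subsets in both coordinates. A schedule *obeys* $\mathcal F$ if $(\mathcal P_t,\mathcal A_t)\in\mathcal F$ for every $t$. A matrix $\mu$ is *admissible* if
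$$
\Delta:=\min\bigl\{|\mu_{j,k}-\mu_{j,l}| : k\ne l,\ (\{p_j\},\{a_k,a_l\})\in\mathcal F\bigr\}>0,
$$
where an empty minimum is $1$.

The family of all pairs allows every schedule. The smallest family obeyed by a given schedule yields exactly the gap $\Delta$ of [20], and we use that family when only a schedule is specified. Our algorithm does not know $\mathcal F$, $\Delta$, or any horizon.

We write $d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\in[0,\infty]$ for the Bernoulli KL divergence. Logarithms are natural.

### 3.2 Definitions of Regret

An available pair $(p_i,a_k)$ *blocks* a matching if $p_i$ prefers $a_k$ to its assignment, and $a_k$ has a free seat or ranks $p_i$ above one of its occupants. A matching without blocking pairs is *stable*. Let $\overline m_t$ and $\underline m_t$ be the stable matchings of round $t$ that are best and worst, respectively, for all players. The player-proposing GS algorithm returns the former [6].

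**Definition 1 (Stable Regrets [20]).** Let $H_i$ consist of the first $T_i$ rounds in which $p_i$ is available. The *player-optimal* and *player-pessimal* regrets are
$$
\overline R_i(T_i)=\mathbb E\sum_{t\in H_i}\bigl(\mu_{i,\overline m_t(i)}-\mu_{i,m_t(i)}\bigr),\qquad
\underline R_i(T_i)=\mathbb E\sum_{t\in H_i}\bigl(\mu_{i,\underline m_t(i)}-\mu_{i,m_t(i)}\bigr).
$$

Since $\underline R_i\le\overline R_i$, we prove lower bounds for $\underline R_i$ and upper bounds for $\overline R_i$.

**Definition 2 ($\alpha$-Consistency).** Let $\alpha\in[0,1)$. A policy is *$\alpha$-consistent* on an infinite schedule if, for every admissible $\mu$, every $c>\alpha$, and every player $p_j$, we have $\underline R_j(T_j)\le T_j^c$ for all sufficiently large $T_j$. A $0$-consistent policy is called *consistent*.

This condition is implied by $\alpha$-consistency in the sense of [20], for either regret.

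We next define the regret constant. Suppose that $p_j$ holds $a_l$ and tries a worse arm $a_k$, whose occupant moves to $a_l$. If $p_i$ is one of the two players who move, its loss is
$$
w_{i,j}(k,l)=\begin{cases}\mu_{i,l}-\mu_{i,k}&\text{if }j=i,\\ \mu_{i,k}-\mu_{i,l}&\text{if }j\ne i.\end{cases}
$$

**Definition 3 (Regret Constant).** For $y\ge0$, let
$$
\mathcal B_{i,j,k}(y)=\bigl\{l : (\{p_i,p_j\},\{a_k,a_l\})\in\mathcal F,\ \ \mu_{j,l}>\mu_{j,k},\ \ w_{i,j}(k,l)>y\bigr\}.
$$
With the convention that an empty maximum is $0$, define
$$
C_i(\mu)=\sum_{j=1}^N\sum_{k=1}^K\int_0^1\max_{l\in\mathcal B_{i,j,k}(y)}\frac{1}{d(\mu_{j,k},\mu_{j,l})}\,\mathrm dy. \tag{1}
$$

Each integrand is a step function. For example, let $N=K=2$ with unrestricted availability, and let $p_1$ prefer $a_1$ and $p_2$ prefer $a_2$. Then
$$
C_2(\mu)=\frac{\mu_{2,2}-\mu_{2,1}}{d(\mu_{2,1},\mu_{2,2})}+\frac{\mu_{2,2}-\mu_{2,1}}{d(\mu_{1,2},\mu_{1,1})}.
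$$
The first term is the Lai–Robbins constant of $p_2$. The second is the loss that $p_1$'s exploration causes to $p_2$.

For each $j$, at most $K-1$ terms of (1) are nonzero, because a best arm of $p_j$ contributes nothing. By Pinsker's inequality, a term with $j\neq i$ is at most $1/(2\Delta^2)$. A term with $j=i$ is at most $\int_0^\infty\frac{\mathrm dy}{2\max\{y,\Delta\}^2}=1/\Delta$. Hence
$$
C_i(\mu)\le\frac{(N-1)(K-1)}{2\Delta^2}+\frac{K-1}{\Delta}. \tag{2}
$$
If all players order the arms alike, the terms with $j\ne i$ vanish, and $C_i(\mu)\le(K-1)/\Delta$.

### 3.3 Proposed Method

**Empirical Matching and Trading Cycles.** Let $n_{j,k}(t)$ be the number of matches between $p_j$ and $a_k$ before round $t$. Let $\hat\mu_{j,k}(t)$ be their average reward, taken as $0$ if there are none. We omit $t$ when it is clear.

The *empirical preference* of $p_j$ orders $\mathcal A_t$ by $\hat\mu_{j,k}$, breaks ties by index, and places being unmatched last. Let $\hat m_t$ be the player-optimal stable matching for these preferences.

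A *trading cycle* is a cyclic sequence of at least two players, matched by $\hat m_t$ to distinct arms, each of whom empirically prefers the arm of the next player to its own. Let $Z_t$ be the set of indices of arms that lie on a trading cycle. All these arms are full, because $\hat m_t$ is empirically stable.

For each $k\in Z_t$, fix a trading cycle $\Gamma_k$ through $a_k$. Let $o_k$ be the index of its member at $a_k$, and let $\gamma_k\in[0,1]$ be that member's empirical gain from moving to the next arm. For any other full arm $a_k$, let $o_k$ be the index of an arbitrary occupant. All these objects can be found by searching for directed cycles in a graph on the arms.

**Swaps and Trades.** Let $p_j\in\mathcal P_t$ with $l=\hat m_t(j)\ne0$, and let $a_k\in\mathcal A_t\setminus\{a_l\}$.

- The pair $(j,k)$ is *downward* if $p_j$ empirically prefers $a_l$ to $a_k$.
- It is *upward* if $p_j$ empirically prefers $a_k$ to $a_l$ and $k\in Z_t$.

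Let $Q_t$ be the set of all downward and upward pairs. Such a pair is *correct* if the empirical order of $a_k$ and $a_l$ for $p_j$ is the true order. Its *index* is
$$
I_{j,k}=n_{j,k}\,d(\hat\mu_{j,k},\hat\mu_{j,l}),\qquad\text{with }0\cdot\infty=0 .
$$

The *swap* for $(j,k)\in Q_t$ changes $\hat m_t$ by moving $p_j$ to $a_k$ and, if $a_k$ is full, moving $p_{o_k}$ to $a_l$. The *trade* for an upward pair $(j,k)$ changes $\hat m_t$ by moving every member of $\Gamma_k$ to the next arm. Both operations respect the capacities.

**Awake Centralized Swap-and-Trade Algorithm.** Put $\phi(z)=(1+z/2)^2e^{-z}$ and $\phi(\infty)=0$. This function decreases from $\phi(0)=1$. Since $(1+u)^2e^{-u}\le4/e$ for $u\ge0$, it satisfies
$$
\phi(z)\le\tfrac32e^{-z/2}. \tag{3}
$$

> **Algorithm 1 (AC-ST), round $t$.**
>
> **Input:** $\mathcal P_t$, $\mathcal A_t$, and the arms' rankings and capacities.
>
> 1. Compute $\hat m_t$, $Q_t$, and $W_t=\max\{1,\sum_{(j,k)\in Q_t}\phi(I_{j,k})\}$.
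> 2. For each $(j,k)\in Q_t$, set $s_{j,k}=\phi(I_{j,k})/(3W_t)$.
> 3. For each upward pair $(j,k)$, set $q_{j,k}=\min\{2s_{j,k}/\gamma_k,\ 1/(3|Q_t|)\}$, reading the first entry as $\infty$ if $\gamma_k=0$.
> 4. Draw one matching $m_t$: the swap for $(j,k)$ with probability $s_{j,k}$, the trade for an upward pair $(j,k)$ with probability $q_{j,k}$, and $\hat m_t$ with the remaining probability.
> 5. Observe the rewards and update all matched pairs.

The swap probabilities sum to at most $1/3$, and so do the trade probabilities. Hence $\hat m_t$ is played with probability at least $1/3$.

Downward swaps test whether $\hat m_t$ is stable, and they account for $C_i(\mu)$. Upward swaps test whether it is player-optimal. An upward swap displaces only a member of a trading cycle, and the trades repay that player at no cost to anyone else.

## 4 Regret Lower Bounds

All the bounds in this section rest on one change-of-measure lemma, proved in Appendix B. Condition (iii) prevents $p_j$ from offsetting its mistakes by negative regret in other rounds.

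**Lemma 1.** *Let a policy be $\alpha$-consistent on a schedule, let $\mu$ be admissible, and let $\mu_{j,l}>\mu_{j,k}$. Let $(t_e,L_e)_{e\ge1}$ be pairs of positive integers with $L_e\to\infty$. Suppose that, among the rounds $t\le t_e$ in which $p_j$ is available,*

*(i) there are $O(L_e)$ in total,*

*(ii) at least $L_e$ have $\mathcal A_t=\{a_k,a_l\}$, and*

*(iii) in all but $O(\log L_e)$, every available arm ranks $p_j$ first.*

*Then*
$$
\liminf_{e\to\infty}\frac{\mathbb E[n_{j,k}(t_e+1)]}{\log L_e}\ge\frac{1-\alpha}{d(\mu_{j,k},\mu_{j,l})}.
$$

We first show that the constant $C_i(\mu)$ cannot be improved.

**Theorem 1.** *For every $\mathcal F$, there is a schedule obeying $\mathcal F$, with unit capacities and at most two players and two arms per round, that has the following property. For every policy that is $\alpha$-consistent on it, every admissible $\mu$, and every player $p_i$ with $C_i(\mu)>0$,*
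$$
\limsup_{T_i\to\infty}\frac{\underline R_i(T_i)}{\log T_i}\ge(1-\alpha)\,C_i(\mu).
$$

*Proof.* **Common Settings.** A *plan* consists of a target player $p_i$ and a nonempty ordered list of distinct triples $(j,k,l)$ with $k\ne l$ and $(\{p_i,p_j\},\{a_k,a_l\})\in\mathcal F$. There are finitely many plans. If there are none, the claim is vacuous.

The schedule consists of epochs that cycle through all plans forever. An epoch preceded by $S$ rounds has one *phase* of $L=\lceil \exp((S+1)^2)\rceil$ rounds for each triple in its plan. In phase $(j,k,l)$, the available players are $\{p_i,p_j\}$ and the available arms are $\{a_k,a_l\}$. If $j\ne i$, both arms rank $p_j$ above $p_i$. Note that $S=o(\log L)$ and that the epoch ends by round $S+NK^2L$.

**Choice of the Plan.** Fix $\mu$ and $i$ with $C_i(\mu)>0$. Take the plan with target $p_i$ that lists all triples with $l\in\mathcal B_{i,j,k}(0)$ in the following order.

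1. The triples are grouped by $j$, and the group $j=i$ comes first.
2. For fixed $j$, they are grouped by $k$, in nonincreasing order of $\mu_{j,k}$.
3. For fixed $(j,k)$, they appear in nonincreasing order of $w_{i,j}(k,l)$.

All limits below are taken along the epochs that use this plan.

**Regret Analysis.** In a phase $(j,k,l)$ with $j\ne i$, player $p_j$ prefers $a_l$ and player $p_i$ prefers $a_k$. In a phase with $j=i$, player $p_i$ is alone. In both cases, the unique stable matching gives $p_i$ its best available arm. The regret of $p_i$ is therefore nonnegative in every round of the phase, and it is at least $w_{i,j}(k,l)$ when $m_t(j)=k$.

Let $M_{j,k}(y)$ count the rounds of the epoch that have $m_t(j)=k$ and belong to a phase $(j,k,l)$ with $w_{i,j}(k,l)>y$. Each round before the epoch contributes at least $-1$ to the regret. Writing $w=\int_0^1\mathbf 1\{w>y\}\,\mathrm dy$, we obtain, at the end of the epoch,
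$$
\underline R_i(T_i)\ge\sum_{j,k}\int_0^1\mathbb E[M_{j,k}(y)]\,\mathrm dy-S. \tag{4}
$$

Fix $(j,k)$ and $y$ with $\mathcal B_{i,j,k}(y)\ne\emptyset$. Let $l^*$ attain the maximum in (1), and let $t^*$ be the last round of phase $(j,k,l^*)$. From the start of the epoch to round $t^*$, player $p_j$ appears only in its own group of phases, where it is ranked first. For $j=i$, this follows from rule 1. Hence Lemma 1 applies to the pairs $(t^*,L)$.

Within this group, a phase $(j,k',k)$ has $\mu_{j,k'}<\mu_{j,k}$, so by rule 2 it comes after $t^*$. By rule 3, every phase $(j,k,l)$ up to $t^*$ has $w_{i,j}(k,l)\ge w_{i,j}(k,l^*)>y$. Consequently, $M_{j,k}(y)$ counts every match between $p_j$ and $a_k$ in this epoch up to $t^*$, and
$$
\mathbb E[M_{j,k}(y)]\ge\mathbb E[n_{j,k}(t^*+1)]-S\ge\frac{(1-\alpha-o(1))\log L}{d(\mu_{j,k},\mu_{j,l^*})}.
$$
There are finitely many triples, so the $o(1)$ term is uniform in $y$. Substituting into (4) and using $L\le T_i\le S+NK^2L$ proves the theorem. ∎

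The next bound holds at every large horizon, and its schedule satisfies the assumption $T_i\approx T_j$ of [20].

**Theorem 2.** *Let $N,K\ge2$ and $0<\Delta\le1/4$. There are a periodic schedule and a matrix $\mu$ with gap $\Delta$ such that every $\alpha$-consistent policy satisfies*
$$
\liminf_{T_N\to\infty}\frac{\underline R_N(T_N)}{\log T_N}\ge(1-\alpha)(1-3\Delta)\frac{(N-1)(K-1)}{2\Delta^2}.
$$
*The schedule has unit capacities and one fixed ranking, and all players appear equally often in each period.*

*Proof.* **Common Settings.** All arms use the ranking $p_1\succ\dots\succ p_N$. For each $j<N$ and $k\ge2$, a period has one round with players $\{p_j,p_N\}$ and arms $\{a_1,a_k\}$. For each $j<N$, it also has $(N-2)(K-1)$ rounds in which only $p_j$ and $a_1$ are available. Every player then appears $(N-1)(K-1)$ times per period.

**Unknown Player Preferences.** For $j<N$ and $k\ge2$, set
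$$
\mu_{j,1}=\tfrac{1+\Delta}2,\qquad \mu_{j,k}=\tfrac{1-\Delta}2,\qquad \mu_{N,1}=\Delta,\qquad \mu_{N,k}=1-\Delta .
$$
The gap is $\Delta$, and
$$
d\left(\tfrac{1-\Delta}2,\tfrac{1+\Delta}2\right)=\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{2\Delta^2}{1-\Delta}. \tag{5}
$$

**Regret Analysis.** The stable matching always gives $p_N$ its best available arm, so its regret is nonnegative in every round. Each match between some $p_j$ with $j<N$ and some $a_k$ with $k\ge2$ costs $p_N$ at least $1-2\Delta$. No round contains two such matches.

Apply Lemma 1 to each of these $(N-1)(K-1)$ pairs, with $l=1$, $L_e=e$, and $t_e$ the end of period $e$. The claim follows from (5), the inequality $(1-2\Delta)(1-\Delta)\ge1-3\Delta$, and the monotonicity of $\underline R_N$. ∎

Call a policy *GS-based* if, in every round, it outputs a matching that is stable for some complete preference lists of the players. AC-UCB [20] is GS-based, and it remains so under any change of its index. Such policies cannot attain $C_i(\mu)$ in general.

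**Proposition 1.** *Let $N\ge3$, $K\ge2$, and $0<\Delta\le1/4$. There are a periodic schedule and a matrix $\mu$ with gap $\Delta$ such that $C_N(\mu)\le(K-1)/\Delta$, whereas every consistent GS-based policy satisfies*
$$
\liminf_{T_N\to\infty}\frac{\underline R_N(T_N)}{\log T_N}\ge(1-\Delta)^2\frac{(N-2)(K-1)}{4\Delta^2}.
$$

*Proof.* Every player has mean $(1+\Delta)/2$ at $a_1$ and $(1-\Delta)/2$ elsewhere. The bound on $C_N(\mu)$ then follows from the remark after (2).

For each $j\le N-2$ and $k\ge2$, a period has one round with players $\{p_j,p_{N-1},p_N\}$ and unit-capacity arms $\{a_1,a_k\}$. Arm $a_1$ ranks $p_j\succ p_{N-1}\succ p_N$, and arm $a_k$ ranks $p_j\succ p_N\succ p_{N-1}$.

A GS-based policy outputs either the true stable matching $\{(p_j,a_1),(p_N,a_k)\}$ or the matching $\{(p_j,a_k),(p_{N-1},a_1)\}$. The latter leaves $p_N$ unmatched and costs it $(1-\Delta)/2$. Apply Lemma 1 and (5) as in Theorem 2. ∎

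## 5 Regret Upper Bounds

Throughout this section, we run AC-ST on an arbitrary schedule obeying $\mathcal F$, with an admissible $\mu$. The analysis uses a parameter $0<\epsilon\le\Delta/4$.

A pair $(j,k)$ is *accurate* in round $t$ if $n_{j,k}\ge1$ and $|\hat\mu_{j,k}-\mu_{j,k}|<\epsilon$. A round is *noisy* if some pair matched by $\hat m_t$ or by $m_t$ is not accurate. We also define the failure event
$$
F_t=\{\text{all pairs matched by }\hat m_t\text{ are accurate, but }\hat m_t\ne\overline m_t\}.
$$
The following four lemmas are proved in Appendix C.

**Lemma 2.** *If every pair in $Q_t$ is correct, then $\hat m_t=\overline m_t$.*

**Lemma 3.** *The expected number of noisy rounds is at most $4NK(1+\epsilon^{-2})$.*

**Lemma 4.** *(a) If a non-noisy round plays the swap for $(j,k)$, then this pair is correct. For every $z\ge0$, at most $2NKz/\Delta^2$ non-noisy rounds play a swap with index at most $z$.*

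*(b) If a non-noisy round plays the trade for $(j,k)$, then no player is worse off than in $\hat m_t$. Moreover, $\gamma_k\ge\Delta/2$, and the true gain of $p_{o_k}$ is at least $\lambda_k:=\max\{\gamma_k/2,\Delta\}$.*

**Lemma 5.** $\mathbb E\sum_t\mathbf 1\{F_t\}/W_t\le15NK/\Delta^2$.

We begin with the finite-time bound.

**Theorem 3.** *Let $H$ be any fixed set of $T\ge1$ rounds, and put $B(T)=NK(16\log T+291)/\Delta^2$. Under AC-ST, the expected number of rounds in $H$ in which some player is worse off than in $\overline m_t$ is at most $B(T)$. In particular, every player $p_i$ satisfies*
$$
\underline R_i(T_i)\le\overline R_i(T_i)\le\frac{NK(16\log T_i+291)}{\Delta^2}.
$$
*The expected number of rounds in $H$ with $m_t\ne\overline m_t$ is at most $(1+1/\Delta)B(T)$.*

*Proof.* Take $\epsilon=\Delta/4$ and $z=2\log T$. Let $U$ count the rounds in $H$ that are noisy or play a swap. By (3), the conditional probability of a swap with index above $z$ is at most $NK\phi(z)/3\le NK/(2T)$ in each round. Lemmas 3 and 4(a) therefore give
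$$
\mathbb E[U]\le\frac{68NK}{\Delta^2}+\frac{4NK\log T}{\Delta^2}+\frac{NK}2\le\frac{NK(4\log T+69)}{\Delta^2}. \tag{6}
$$

When $W_t>1$, a swap is played with conditional probability exactly $1/3$. Hence $\mathbb E\sum_{t\in H}\mathbf 1\{W_t>1\}\le3\mathbb E[U]$. Since $\mathbf 1\{F_t\}\le\mathbf 1\{F_t\}/W_t+\mathbf 1\{W_t>1\}$, Lemma 5 yields
$$
\mathbb E[U]+\mathbb E\sum_{t\in H}\mathbf 1\{F_t\}\le4\mathbb E[U]+\frac{15NK}{\Delta^2}\le B(T). \tag{7}
$$

Consider a round of $H$ that is not counted on the left of (7). It is non-noisy, satisfies $\hat m_t=\overline m_t$, and plays either $\hat m_t$ or a trade. By Lemma 4(b), no player is worse off than in $\overline m_t$. This proves the first claim. The regret bound follows by taking $H=H_i$, because a round costs at most $1$.

For the last claim, it remains to count the non-noisy trades. They have $\gamma_k\ge\Delta/2$, and every upward pair with this property has $q_{j,k}\le4s_{j,k}/\Delta$. By (6), their expected number in $H$ is at most $4\mathbb E[U]/\Delta\le B(T)/\Delta$. ∎

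Theorem 3 is compatible with the impossibility result in [20, Theorem 1], whose construction uses polynomially many players in $T_i$. It shows that the obstruction there is the growing number of players, and that unequal horizons alone cause no difficulty.

We now turn to the leading constant.

**Theorem 4.** *For every $\mathcal F$ and every admissible $\mu$, there is a constant $\kappa=\kappa(\mu,\mathcal F)$ such that AC-ST satisfies*
$$
\overline R_i(T_i)\le C_i(\mu)\log T_i+\kappa\,(\log T_i)^{2/3}
$$
*for every schedule obeying $\mathcal F$, every player $p_i$, and every $T_i\ge2$.*

*Proof.* Fix $p_i$ and consider only the rounds in $H_i$. Write $\rho_t=\mu_{i,\overline m_t(i)}-\mu_{i,m_t(i)}\le1$. Call a round *clean* if it is non-noisy and $\hat m_t=\overline m_t$. A clean round that plays $\hat m_t$ has $\rho_t=0$. We divide the remaining rounds into three groups.

**Rounds That Are Not Clean.** Such a round is noisy or satisfies $F_t$. Since $W_t\le NK$, Lemmas 3 and 5 bound their expected number, and hence their contribution to the regret, by
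$$
G_\epsilon:=4NK(1+\epsilon^{-2})+15N^2K^2/\Delta^2. \tag{8}
$$

**Clean Upward Swaps and Clean Trades.** In a clean upward swap for $(j,k)$, player $p_j$ gains by Lemma 4(a). Thus $\rho_t\le\mathbf 1\{o_k=i\}$. In a clean trade for $(j,k)$, Lemma 4(b) gives $\rho_t\le-\lambda_k\mathbf 1\{o_k=i\}$.

Put $z_0=2\log(2NK/\Delta)$. By Lemma 4(a), at most $2NKz_0/\Delta^2$ clean upward swaps have index at most $z_0$. For an upward pair with $I_{j,k}>z_0$, inequality (3) gives
$$
s_{j,k}\le\frac{\Delta}{3NK}\le\frac{\lambda_k}{3|Q_t|}.
$$
Also $s_{j,k}\le\lambda_k\cdot2s_{j,k}/\gamma_k$, since $\lambda_k\ge\gamma_k/2$. Together, these inequalities show that
$$
s_{j,k}\le\lambda_k\,q_{j,k}. \tag{9}
$$

Let $X$ count the upward swaps with $o_k=i$ and index above $z_0$. Let $\Lambda$ be the sum of $\lambda_k\mathbf 1\{o_k=i\}$ over all trade rounds. The quantities $o_k$, $I_{j,k}$, and $\lambda_k$ are determined before the draw in Step 4. Summing (9) over rounds and pairs therefore gives $\mathbb E[X]\le\mathbb E[\Lambda]$.

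Since $\lambda_k\le1$, the trades that are not clean contribute at most $G_\epsilon$ to $\mathbb E[\Lambda]$. The clean trades therefore have expected total regret at most $G_\epsilon-\mathbb E[\Lambda]$. Hence this group contributes at most
$$
\frac{2NKz_0}{\Delta^2}+\mathbb E[X]+G_\epsilon-\mathbb E[\Lambda]\le\frac{2NKz_0}{\Delta^2}+G_\epsilon. \tag{10}
$$

**Clean Downward Swaps.** Let $d_\epsilon(x,y)$ be the infimum of $d(x',y')$ over $x',y'\in[0,1]$ with $|x'-x|<\epsilon$ and $|y'-y|<\epsilon$. Let $C_i^\epsilon(\mu)$ be the expression (1) with $d_\epsilon$ in place of $d$.

Fix $z>0$. The swaps with index above $z$ contribute at most $NKT_i\phi(z)/3$ in expectation.

Consider a clean downward swap for $(j,k)$ with index at most $z$, and let $l=\hat m_t(j)$. By Lemma 4(a), $\mu_{j,l}>\mu_{j,k}$. The regret $\rho_t$ equals $w_{i,j}(k,l)$ if $p_i$ moves, and $0$ otherwise. Also, $p_i$, $p_j$, $a_k$, and $a_l$ are all available. Therefore $\rho_t>y>0$ implies $l\in\mathcal B_{i,j,k}(y)$. Since $(j,k)$ and $(j,l)$ are accurate, it further implies
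$$
1\le n_{j,k}(t)\le\frac{z}{d_\epsilon(\mu_{j,k},\mu_{j,l})}\le\max_{l'\in\mathcal B_{i,j,k}(y)}\frac{z}{d_\epsilon(\mu_{j,k},\mu_{j,l'})}.
$$
Each of these swaps increases $n_{j,k}$, so the right-hand side bounds the number of them with $\rho_t>y$. We integrate over $y\in(0,1)$, using $\rho_t\le\int_0^1\mathbf 1\{\rho_t>y\}\,\mathrm dy$, and sum over $(j,k)$. Their total regret is then at most $z\,C_i^\epsilon(\mu)$ on every sample path.

**Combining the Bounds.** Adding (8), (10), and the last two contributions gives
$$
\overline R_i(T_i)\le z\,C_i^\epsilon(\mu)+\frac{NKT_i\phi(z)}3+2G_\epsilon+\frac{2NKz_0}{\Delta^2}. \tag{11}
$$
For large $T_i$, take $z=\log T_i+2\log\log T_i$ and $\epsilon=(\log T_i)^{-1/3}$. Then $T_i\phi(z)=O(1)$ and $G_\epsilon=O((\log T_i)^{2/3})$. The function $d$ is smooth and positive near each of the finitely many points occurring in (1), so $C_i^\epsilon(\mu)=C_i(\mu)+O(\epsilon)$.

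All implied constants depend only on $\mu$ and $\mathcal F$. The finitely many remaining values of $T_i$ are covered by enlarging $\kappa$, since $\overline R_i(T_i)\le T_i$. ∎

By Theorem 3, AC-ST is consistent on every schedule. Combining Theorems 1, 2, and 4 with (2) gives the following.

**Corollary 1.** *For either stable regret $R_i$, consider the coefficient $\limsup_{T_i\to\infty}R_i(T_i)/\log T_i$ of a policy that is consistent on all schedules.*

*(a) For fixed $\mathcal F$, $\mu$, and $i$ with $C_i(\mu)>0$, the least possible value of its supremum over schedules obeying $\mathcal F$ is exactly $C_i(\mu)$. AC-ST attains this value for all $\mathcal F$, $\mu$, and $i$ simultaneously.*

*(b) For $N,K\ge2$ and $\Delta\le1/4$, the least possible value of its supremum over all players and all instances with gap $\Delta$ lies between $1-3\Delta$ and $1+2\Delta$ times $(N-1)(K-1)/(2\Delta^2)$.*

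## 6 Conclusion

We have determined the player-optimal and player-pessimal regrets of Sleeping Competing Bandits. Both have worst-case order $NK\log T_i/\Delta^2$ for all $N,K\ge2$, which answers the question left open in [20]. For each mean matrix, both have the exact leading constant $C_i(\mu)$, and a single algorithm attains it for every player on that player's own horizon.

The constant $C_i(\mu)$ is exact in the worst case over schedules, and a particular schedule may allow less regret. The proof of Theorem 4 also lets gains in some rounds offset losses in others, as Definition 1 permits. If only losses are counted, Theorem 3 still gives the optimal order, but the exact instance-dependent constant remains open. Whether a decentralized algorithm can attain $C_i(\mu)$ is another open question.

# Supplementary Materials

## A Basics on Stochastic Bandits

### A.1 Kullback–Leibler Divergence

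Pinsker's inequality states that $d(x,y)\ge2(x-y)^2$. We also use the following fact. If $u\in(0,1)$ and $y$ lies between $x$ and $u$, then
$$
d(x,u)\ge d(x,y)+d(y,u). \tag{12}
$$
For $y\in(0,1)$, the difference of the two sides is $(x-y)\bigl(\log\frac y{1-y}-\log\frac u{1-u}\bigr)\ge0$. For $y\in\{0,1\}$, we must have $x=y$, and equality holds.

### A.2 Concentration and Counting

We may assume that the successive matches of a pair $(j,k)$ reveal successive terms of an i.i.d. sequence. Let $\bar X_n$ be the average of its first $n$ terms, with $\bar X_0=0$. The Chernoff–Hoeffding bounds ([8]; see also [15, Chapter 10]) state that, for $n\ge1$ and $v\ge0$,
$$
\mathbb P\bigl(|\bar X_n-\mu_{j,k}|\ge\epsilon\bigr)\le2e^{-2n\epsilon^2},\qquad
\mathbb P\bigl(n\,d(\bar X_n,\mu_{j,k})\ge v\bigr)\le2e^{-v}. \tag{13}
$$
Each value of $n_{j,k}(t)$ occurs in at most one round with $m_t(j)=k$. Hence every nonnegative function $g$ satisfies
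$$
\sum_t\mathbf 1\{m_t(j)=k\}\,g\bigl(n_{j,k}(t),\hat\mu_{j,k}(t)\bigr)\le\sum_{n\ge0}g(n,\bar X_n). \tag{14}
$$

### A.3 Change of Measure

Suppose that $\mu$ and $\mu'$ differ only in entry $(j,k)$. Let $\mathbb P$ and $\mathbb P'$ be the corresponding laws of the first $t$ rounds under one policy. Listing the matches of each round one after another, the divergence decomposition [15, Lemma 15.1] gives $D_{\mathrm{KL}}(\mathbb P\|\mathbb P')=\mathbb E[n_{j,k}(t+1)]\,d(\mu_{j,k},\mu'_{j,k})$. The Bretagnolle–Huber inequality [15, Theorem 14.2] then states that every event $D$ determined by these rounds satisfies
$$
\mathbb P(D)+\mathbb P'(D^c)\ge\tfrac12\exp\bigl(-\mathbb E[n_{j,k}(t+1)]\,d(\mu_{j,k},\mu'_{j,k})\bigr). \tag{15}
$$

## B Regret Lower Bounds

*Proof of Lemma 1.* Obtain $\mu'$ from $\mu$ by setting $\mu'_{j,k}=\mu_{j,l}+\eta$. For all sufficiently small $\eta>0$, this value is below $1$ and differs from the other entries of row $j$. Hence $\mu'$ is admissible.

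Choose $L_e$ rounds as in (ii). Let $D$ be the event that $p_j$ receives $a_l$ in fewer than half of them.

When all available arms rank $p_j$ first, every stable matching gives $p_j$ its best available arm. Its regret in such a round is therefore nonnegative, under both $\mu$ and $\mu'$. If the round is also a chosen one, then missing $a_l$ costs at least $\Delta$ under $\mu$, and receiving $a_l$ costs $\eta$ under $\mu'$. By (iii), the regrets of $p_j$ up to round $t_e$ satisfy
$$
\underline R_j\ge\frac{\Delta L_e}2\,\mathbb P(D)-O(\log L_e),\qquad
\underline R'_j\ge\frac{\eta L_e}2\,\mathbb P'(D^c)-O(\log L_e).
$$

Fix $c\in(\alpha,1)$. By (i), (ii), and $\alpha$-consistency, both regrets are bounded above by $O(L_e^c)$. Thus $\mathbb P(D)+\mathbb P'(D^c)=O(L_e^{c-1})$, and (15) gives
$$
\mathbb E[n_{j,k}(t_e+1)]\,d(\mu_{j,k},\mu_{j,l}+\eta)\ge(1-c)\log L_e-O(1).
$$
Divide by $\log L_e$ and let $e\to\infty$. Then let $c\downarrow\alpha$ and $\eta\downarrow0$. ∎

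## C Regret Upper Bounds

### C.1 Certifying the Player-Optimal Stable Matching

*Proof of Lemma 2.* We follow the improvement-cycle argument of [5] and omit $t$. Say that a player *desires* an available arm if it truly prefers that arm to its assignment in $\hat m$. Define *empirically desires* in the same way. An unmatched player desires all available arms in both senses. The hypothesis therefore implies two facts.

- (A) A player empirically desires every arm that it desires.
- (B) For arms in $Z$, the two notions coincide.

By (A) and empirical stability, $\hat m$ is stable for the true preferences. Suppose that $J=\{j:\overline m(j)\ne\hat m(j)\}$ is nonempty. Since $\overline m$ is player-optimal, every player in $J$ desires its arm in $\overline m$. Let $Y=\{\overline m(j):j\in J\}$.

Each arm in $Y$ is desired by someone and is therefore full in $\hat m$. In passing from $\hat m$ to $\overline m$, at least as many players leave such an arm as enter it. All $|J|$ moving players enter arms in $Y$, so all of them also leave arms in $Y$. That is, $\hat m(j)\in Y$ for every $j\in J$.

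For $k\in Y$, let $b(k)$ be the player ranked highest by $a_k$ among those who desire it. We claim that $b(k)\in J$. Otherwise, this player would prefer $a_k$ to its assignment in $\overline m$, and it would outrank a player who enters $a_k$. This would block $\overline m$.

Thus $k\mapsto\hat m(b(k))$ maps $Y$ into itself and has no fixed point. It therefore has a cycle $Y'$ of length at least two. By (A), the players $b(k)$ with $k\in Y'$ form a trading cycle, so $Y'\subseteq Z$. Obtain $m'$ from $\hat m$ by moving $b(k)$ to $a_k$ for every $k\in Y'$. Every arm keeps its number of occupants, and every moving player gains empirically.

We show that $m'$ is empirically stable. Suppose that $p_j$ empirically prefers $a_k$ to its assignment in $m'$. Then $p_j$ empirically desires $a_k$. Hence $a_k$ is full in $\hat m$ and ranks all its occupants there above $p_j$. The arm is still full in $m'$, and it has a new occupant only if $k\in Y'$. In that case, the new occupant is $b(k)\ne j$. By (B), $p_j$ desires $a_k$, so $b(k)$ also outranks $p_j$. Therefore $(p_j,a_k)$ does not block $m'$.

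The matching $m'$ is thus empirically stable and improves on $\hat m$ for some players. This contradicts the empirical player-optimality of $\hat m$. ∎

### C.2 Noisy and Non-Noisy Rounds

*Proof of Lemma 3.* By (13) and (14), the expected number of rounds in which a given pair is matched by $m_t$ while inaccurate is at most
$$
1+\sum_{n\ge1}2e^{-2n\epsilon^2}\le1+\epsilon^{-2}.
$$
Hence $m_t$ contains an inaccurate pair in at most $NK(1+\epsilon^{-2})$ rounds in expectation.

Whether $\hat m_t$ contains an inaccurate pair is determined before the draw in Step 4. The matching $\hat m_t$ is then played with probability at least $1/3$. The expected number of such rounds is therefore at most $3NK(1+\epsilon^{-2})$. Adding the two bounds proves the lemma. ∎

*Proof of Lemma 4.* Suppose that a player is moved from one arm to another in a non-noisy round. Both of its pairs are accurate, so the empirical difference of the two means is within $2\epsilon\le\Delta/2$ of the true difference. The true difference has absolute value at least $\Delta$. Hence the empirical difference has the same sign and has absolute value at least $\Delta/2$.

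For (a), this shows that $(j,k)$ is correct, and Pinsker's inequality gives $I_{j,k}\ge n_{j,k}\Delta^2/2$. If $I_{j,k}\le z$, then $1\le n_{j,k}\le2z/\Delta^2$. The swap increases $n_{j,k}$, so this happens at most $2z/\Delta^2$ times for each pair.

For (b), every member of $\Gamma_k$ moves to an empirically preferred arm and hence truly gains at least $\Delta$. If $g$ is the true gain of $p_{o_k}$, then $\Delta/2\le\gamma_k\le g+\Delta/2\le2g$. Therefore $g\ge\max\{\gamma_k/2,\Delta\}$. ∎

### C.3 The Failure Event

*Proof of Lemma 5.* Let $h=1/\phi$, which is increasing with $h(0)=1$. For each pair $(j,k)$, define
$$
v_{j,k}(n,x)=n\,d(x,\mu_{j,k})-n\Delta^2,\qquad
g_{j,k}(n,x)=\begin{cases}h(v_{j,k}(n,x))&\text{if }v_{j,k}(n,x)\ge0,\\0&\text{otherwise.}\end{cases}
$$

Suppose that $F_t$ occurs. By Lemma 2, some $(j,k)\in Q_t$ is incorrect. Let $l=\hat m_t(j)$. Since $(j,l)$ is accurate, $\hat\mu_{j,l}$ lies on the same side of $\mu_{j,k}$ as $\mu_{j,l}$, at distance at least $3\Delta/4$. Since $(j,k)$ is incorrect, $\hat\mu_{j,l}$ lies between $\hat\mu_{j,k}$ and $\mu_{j,k}$. By (12) and Pinsker's inequality,
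$$
n_{j,k}\,d(\hat\mu_{j,k},\mu_{j,k})\ge I_{j,k}+2n_{j,k}(3\Delta/4)^2\ge I_{j,k}+n_{j,k}\Delta^2 .
$$
Thus $v_{j,k}(n_{j,k},\hat\mu_{j,k})\ge I_{j,k}\ge0$, and so $\phi(I_{j,k})\,g_{j,k}(n_{j,k},\hat\mu_{j,k})\ge1$. It follows that, in every round,
$$
\frac{\mathbf 1\{F_t\}}{W_t}\le3\sum_{(j,k)\in Q_t}s_{j,k}\,g_{j,k}(n_{j,k},\hat\mu_{j,k}).
$$
For $(j,k)\in Q_t$, the conditional probability of $m_t(j)=k$ is at least $s_{j,k}$. Taking expectations and applying (14), we obtain
$$
\mathbb E\sum_t\frac{\mathbf 1\{F_t\}}{W_t}\le3\sum_{j,k}\sum_{n\ge0}\mathbb E\bigl[g_{j,k}(n,\bar X_n)\bigr], \tag{16}
$$
where $\bar X_n$ refers to the pair $(j,k)$.

The term with $n=0$ equals $1$. For $n\ge1$, put $V=v_{j,k}(n,\bar X_n)$. By (13), $\mathbb P(V\ge v)\le2e^{-n\Delta^2-v}$ for all $v\ge0$. Integration by parts gives
$$
\begin{aligned}
\mathbb E\bigl[g_{j,k}(n,\bar X_n)\bigr]
&=\mathbb P(V\ge0)+\int_0^\infty h'(v)\,\mathbb P(V\ge v)\,\mathrm dv\\
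&\le2e^{-n\Delta^2}\Bigl(1+\int_0^\infty h'(v)e^{-v}\,\mathrm dv\Bigr)\\
&=2e^{-n\Delta^2}\int_0^\infty\frac{\mathrm dv}{(1+v/2)^2}=4e^{-n\Delta^2}.
\end{aligned}
$$
The sum over $n$ in (16) is therefore at most $1+4/\Delta^2\le5/\Delta^2$. Summing over the $NK$ pairs completes the proof. ∎
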